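# The value of flexible production sequences in stationary uncapacitated multi-level lot sizing

Claude

*Autonomous unpublished manuscript*

This paper asks what flexible production sequences are worth when demand and costs are constant, capacity is unlimited and task runs are divisible. The *value of flexibility* is the long-run cost of the best plan that makes every unit by the same sequence, divided by the optimal cost, with holding charged on average inventory. Let $\kappa$ be the ratio between the largest and the smallest positive coefficient of transformation of an item, maximized over items. With non-negative echelon holding costs, the worst-case value lies between $\sqrt{1+\frac14\ln\kappa}$ and 1.061 times this number. Under the same cost assumption, the value is at most 13 if only one item has external demand and no task has more than one input. With arbitrary non-negative holding costs and at most $n$ setup-bearing tasks per sequence, the worst-case value lies between $0.707\sqrt{\ln n}$ and $(0.75+o(1))\sqrt{\ln n}$. Some systems must retain $n^{1-o(1)}$ of their $n$ alternative tasks to stay within a constant factor of the optimum.

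**Keywords:** Lot sizing, flexible production sequences, coefficient of transformation, power-of-two policies, worst-case analysis

## 1. Introduction

We study the multi-level flexible production lot sizing problem (MLFP) of Begnaud *et al.* (2009), in which an item may be produced by several tasks with different inputs. Those authors motivate flexibility by shortages and by component costs that change over time. They also point out its drawback: two units of the same item need not contain the same components. Echelon inventory must then be replaced by a lower bound, built from the *minimum coefficient of transformation*.

Suppose that nothing changes over time and nothing is in short supply. Is there still a reason to use more than one production sequence? There is, because lot sizing creates its own fluctuations. A component is cheap just after its lot arrives and grows dearer as it accumulates holding cost. A plan can stagger its purchases and always use the task that draws most heavily on the freshest components.

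We determine the worst-case size of this effect to within 6.1%, for uncapacitated systems with constant data, divisible runs and non-negative echelon holding costs, with holding charged on average inventory. Committing to one sequence multiplies the long-run cost by at most
$$\sqrt{9/8}\,\sqrt{1+\tfrac14\ln\kappa},$$
where $\kappa$ is the spread of the coefficients of transformation. Two-level systems approach $\sqrt{1+\frac14\ln\kappa}$. Flexibility is therefore worth at most 6.1% in serial and assembly structures, where $\kappa=1$, but its value is unbounded in general. Under the same assumptions, an unbounded value for one end item requires tasks with several inputs. We also give a bound in terms of the number of tasks, asymptotically tight up to the same 6.1%, that needs no assumption on echelon holding costs.

A sequence here is a complete bill of materials for the end item. If an item occurs twice in it, the two occurrences may use different tasks. Forbidding this costs at most a further factor $\sqrt L$ in systems with $L$ levels and non-negative echelon holding costs.

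Two classical results suggest that one sequence should suffice. Without setup costs, the non-substitution theorem of Samuelson (1951) gives an optimal plan with one task per item. With setup costs and a single sequence, stationary power-of-two policies are within about 6% of optimal, or about 2% if the base period can be chosen (Maxwell and Muckstadt, 1985; Roundy, 1986; Federgruen *et al.*, 1992). Our lower bounds show that the two results do not combine. Our upper bounds use the single-sourcing property of Veinott (1969) and randomized rounding of reorder intervals, an idea due to Teo and Bertsimas (2001).

Dynamic lot sizing with substitution has been treated by Balakrishnan and Geunes (2000) and Hsu *et al.* (2005), among others, with an emphasis on algorithms. The closest precedent we know for the effect studied here is Drezner *et al.* (1995). They show, in a two-product economic order quantity model, that substituting during only part of each cycle can be optimal. We know of no earlier worst-case analysis for multi-level systems.

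Section 2 sets up the model. Section 3 proves the upper bounds, and Section 4 adapts them to one task per item. Section 5 constructs the worst-case instances, and Section 6 lists the questions that remain.

## 2. Description and model formulation

A system has a set of items $R$ and a set of tasks $N$, with no cycles in production. Task $i$ has a single output $o(i)$ and consumes $\rho^{i,r}$ units of item $r$ per unit of output. A task without inputs is a purchase. The set $O(r)$ of tasks that produce $r$ is non-empty, and initial inventories are zero.

The end item, item 0, has demand $d^0=1$ in each of $T$ periods, and $d^r=0$ for the other items. Production costs $f^i$, setup costs $g^i$ and holding costs $h^r$ are non-negative, with $h^0>0$. The optimal cost is
$$Z_T=\tfrac12h^0T+\min\sum_{t=1}^T\Big(\sum_{i\in N}(f^ix^i_t+g^iy^i_t)+\sum_{r\in R}h^rs^r_t\Big),\tag{1}$$
subject to
$$s^r_t=s^r_{t-1}+\sum_{i\in O(r)}x^i_t-\sum_{i\in N}\rho^{i,r}x^i_t-d^r\quad\forall r,t,\tag{2}$$
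$$x^i_t=0\text{ if }y^i_t=0,\qquad x^i_t,\,s^r_t\ge0,\qquad y^i_t\in\{0,1\}\quad\forall i,r,t.\tag{3}$$

The constant in Equation (1) accounts for stock being withdrawn evenly during a period, as in the power-of-two literature. It does not affect which plans are optimal. Deleting it can only increase the ratios in Section 5, and Theorem 2 holds with or without it.

Runs are divisible in this model. For integer data and fixed output batches, the results also hold with integer runs when the demand per period is a multiple of the product of the batch sizes. All plans used below are then integral. Constant demands $d^r$ for several items can be represented by a dummy end item. It is made at no cost from $d^r$ units of each item $r$ and has holding cost $\sum_rd^rh^r$.

### 2.1. Sequences and schedules

A *production sequence* is a rooted tree. Each node $v$ has an item $r(v)$, a task $i(v)\in O(r(v))$, and one child for each input of that task. The root has item 0, and $v^+$ denotes the parent of $v$. The *multiplier* of the root is 1, and otherwise $\mu_v=\mu_{v^+}\rho^{i(v^+),r(v)}$.

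A *schedule* for period $t$ is a sequence together with integer *ages* $0\le a_v<t$ satisfying $a_v\ge a_{v^+}$. At the root we put $a_{v^+}=0$. The schedule produces $\mu_v$ units by task $i(v)$ in period $t-a_v$, and holds them until they are needed. We call the pair $(i(v),t-a_v)$ the *lot* of $v$.

The *echelon holding cost* of task $i$ is $\eta^i=h^{o(i)}-\sum_r\rho^{i,r}h^r$. By telescoping,
$$\mu_vh^{r(v)}=\sum_{u\text{ in the subtree rooted at }v}\mu_u\eta^{i(u)}.\tag{4}$$
A schedule for period $t$ therefore has production cost $U_t=\sum_v\mu_vf^{i(v)}$ and holding cost
$$H_t=\tfrac12h^0+\sum_v\mu_vh^{r(v)}(a_v-a_{v^+})=\sum_v\mu_v\eta^{i(v)}\big(a_v+\tfrac12\big).\tag{5}$$
One schedule for each period gives a feasible plan of cost $U+H+S$. Here $U=\sum_tU_t$, $H=\sum_tH_t$, and $S$ is the total setup cost of the distinct lots.

Let $Z^{\rm fix}_T$ be the least cost of such a plan whose schedules all share one sequence. The *value of flexibility* is
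$$V=\limsup_{T\to\infty}Z^{\rm fix}_T/Z_T.$$

For an item $r$ that occurs in some sequence, let $\overline\delta^{\,r}$ be the largest value of $\sum_{v:r(v)=r}\mu_v$ over all sequences. Let $\delta_*^r$ be the smallest multiplier of a node with item $r$ in any sequence. The *spread* is
$$\kappa=\max_r\ \overline\delta^{\,r}/\delta_*^r.$$

A system has *no repeated items* if no sequence contains an item twice. In such a system, $\delta_*^r$ equals the minimum coefficient of transformation $\underline\delta^{r,0}$ of Begnaud *et al.* (2009) whenever the latter is positive. Thus $\kappa$ measures how far the true content of a finished unit can exceed their lower bound. In their serial and assembly structures each item is an input to at most one task, so there are no repeated items and $\kappa=1$.

**Example 1.** Components A and B each have setup cost 6 and holding cost 1. The end item has holding cost 10. It can be made at no cost from nine units of A and one of B, or from one unit of A and nine of B.

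Omit the constant in Equation (1). Under either sequence, the main component is best bought every period and the other every third period, at an average cost of $6+3=9$. Now alternate the sequences, buying ten units of the current main component in each period. This needs one setup and one unit of inventory per period, at a cost of 7.

### 2.2. Structure of optimal plans

The following is the single-sourcing property of Veinott (1969). We include a proof of the form we need.

**Lemma 1.** *Some optimal plan consists of one schedule per period and has the property that the lot of a node determines the lots of its children, in the same way in all schedules.*

**Proof.** Fix optimal setups $y$. Put $c^r_0=\infty$ and define recursively
$$c^r_t=\min\Big\{c^r_{t-1}+h^r,\ \min_{i\in O(r):\,y^i_t=1}\Big(f^i+\sum_{q:\rho^{i,q}>0}\rho^{i,q}c^q_t\Big)\Big\}.$$
By induction, if $c^r_t=\infty$, then no feasible plan with these setups has any of item $r$ in period $t$.

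Multiply each remaining Equation (2) by $c^r_t$ and add. This expresses $\sum_tc^0_t$ as a linear form in which each positive $x^i_t$ has coefficient at most $f^i$ and each positive $s^r_t$ has coefficient at most $h^r$. The variable cost of every plan with these setups is therefore at least $\sum_tc^0_t$.

Now fix one minimizer for each finite $c^r_t$. Following these minimizers from $(0,t)$ gives a schedule of variable cost $c^0_t$. These schedules have the stated property. ■

Note that Lemma 1 also applies after tasks have been deleted. Hence, without repeated items, $Z^{\rm fix}_T$ is exactly the best cost attainable by keeping one task per item. This is the meaning of fixed production sequences in Begnaud *et al.* (2009).

## 3. Upper bounds

Each bound is obtained by selecting one period of an optimal plan and using its sequence throughout the horizon. We write $G=\sum_ig^i$. Since $Z_T\ge h^0T/2$, an inequality $Z^{\rm fix}_T\le\gamma Z_T+G$ for all $T$ implies $V\le\gamma$.

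### 3.1. Repeating one sequence

An *interval vector* for a sequence $\pi$ consists of real numbers $\tau_v\ge\tau_{v^+}$, where $\tau_{v^+}=1$ at the root. For a task $i$ of $\pi$, put $\tau^i=\min\{\tau_v:i(v)=i\}$. Define
$$F(\pi,\tau)=\sum_v\mu_vf^{i(v)}+\frac98\sum_{i\text{ in }\pi}\frac{g^i}{\tau^i}+\frac12\sum_v\mu_v\eta^{i(v)}\tau_v.\tag{6}$$
By Equation (4), the last term equals $\frac12h^0+\frac12\sum_v\mu_vh^{r(v)}(\tau_v-\tau_{v^+})$.

**Lemma 2.** *For every sequence $\pi$ and interval vector $\tau$, we have $Z^{\rm fix}_T\le T\,F(\pi,\tau)+G$.*

**Proof.** Draw one uniform $\xi\in[0,1]$. Write $\tau_v=2^jz$ with $j$ an integer and $1\le z<2$. Set $P_v=2^{j+1}$ if $\xi<z-1$, and $P_v=2^j$ otherwise. This rounding is monotone, so $P_{v^+}$ divides $P_v$, with $P_{v^+}=1$ at the root. Moreover,
$$\mathbb E[P_v]=\tau_v,\qquad\mathbb E[1/P_v]=\frac{z(3-z)}{2\tau_v}\le\frac9{8\tau_v}.$$

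In period $t$, use the ages $a_v=(t-1)\bmod P_v$. Task $i$ is set up at most $1+T/\min\{P_v:i(v)=i\}$ times.

Over each cycle of $P_v$ periods, the waiting time $a_v-a_{v^+}$ is non-decreasing and has mean $(P_v-P_{v^+})/2$. Its sum over the horizon is therefore at most $T(P_v-P_{v^+})/2$. The expected cost is at most $TF(\pi,\tau)+G$, and some outcome is no worse than the expectation. ■

In the rest of this section, fix an optimal plan as in Lemma 1. For a lot $\ell$, let $D_\ell$ be the set of periods whose schedules contain it, and let $m_\ell=|D_\ell|$. For $t\in D_\ell$, let $b_\ell(t)$ be the rank of $t$ in $D_\ell$, starting from 1.

**Property 1.** *In the schedule for period $t$, a node with lot $\ell$ has age at least $b_\ell(t)-1$. If a child of this node has lot $\ell'$, then $m_{\ell'}\ge m_\ell$ and $b_{\ell'}(t)\ge b_\ell(t)$.*

The first statement holds because a lot cannot serve an earlier period. The second holds because Lemma 1 gives $D_\ell\subseteq D_{\ell'}$.

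### 3.2. A bound in terms of the spread

Intervals proportional to ages would reproduce the holding cost of the optimal plan, but would set up fresh lots too often. Intervals equal to $m_\ell$ would reproduce its setup cost, but could greatly increase the holding cost. Our main bound uses a truncated combination of the two.

**Theorem 1.** *If $\eta^i\ge0$ for all tasks, then for every $T$*
$$Z^{\rm fix}_T\le\sqrt{9/8}\,\sqrt{1+\tfrac14\ln\kappa}\ Z_T+G.$$

**Proof.** Put $C=\sqrt{1+\frac14\ln\kappa}$ and $\beta=\sqrt{9/8}$. Let $\theta(1,1)=1$. For $m\ge2$ and $1\le b\le m$, define
$$\varphi_m(a)=\min\Big\{\max\Big\{a,\frac m{2\sqrt\kappa}\Big\},\frac m2\Big\},\qquad\theta(b,m)=2C\int_{b-1}^b\varphi_m(a)\,da.$$
Since $\varphi_m(a)\ge\min\{a,1\}$, we have $\theta\ge1$. The function $\theta$ is also non-decreasing in both arguments.

We need two inequalities, both immediate for $m=1$. For $m\ge2$, Jensen's inequality gives
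$$\sum_{b=1}^m\frac1{\theta(b,m)}\le\frac1{2C}\int_0^m\frac{da}{\varphi_m(a)}=\frac{2+\frac12\ln\kappa}{2C}=C.\tag{7}$$
Next, for any $\delta>0$ and any $w_1,\dots,w_m\in[\delta,\kappa\delta]$,
$$\frac12\sum_{b=1}^mw_b\,\theta(b,m)\le C\sum_{b=1}^mw_b\big(b-\tfrac12\big).\tag{8}$$
Indeed, the left side minus the right side is $C\int_0^mw_{\lceil a\rceil}(\varphi_m(a)-a)\,da$. The positive part of $\varphi_m(a)-a$ has integral $m^2/(8\kappa)$, and its negative part has integral $m^2/8$. The difference is thus at most $C\big(\kappa\delta\,m^2/(8\kappa)-\delta m^2/8\big)=0$.

For each period $t$, take the sequence of its schedule and give every node with lot $\ell$ the interval $\beta\,\theta(b_\ell(t),m_\ell)$. By Property 1, this is an interval vector. Let $F_t$ be its value in Equation (6). We bound $\sum_tF_t$ term by term.

The production terms sum to $U$. By inequality (7), the setup terms sum to at most $\frac9{8\beta}CS=\beta CS$.

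For the holding terms, fix a lot $\ell$ of task $i$, with output $r$. Let $w_b$ be the total multiplier of the nodes with lot $\ell$ in the schedule of rank $b$. Then $w_b\in[\delta_*^r,\kappa\delta_*^r]$. By inequality (8), this lot contributes at most $\beta C\eta^i\sum_bw_b(b-\frac12)$. By Equation (5) and Property 1, that is at most $\beta C$ times its contribution to $H$.

Hence $\sum_tF_t\le\beta CZ_T$. Some period has $F_t\le\beta CZ_T/T$, and Lemma 2 completes the proof. ■

Note that the bound does not depend on the number of items, tasks or levels. It is below 1.061 for $\kappa=1$, below 1.33 for $\kappa=9$, and below 1.56 for $\kappa=100$.

### 3.3. A bound in terms of the number of tasks

When the spread is large or some $\eta^i$ is negative, we can instead avoid the periods in which some lot is unusually fresh.

**Theorem 2.** *Suppose that every sequence contains at most $n\ge1$ distinct tasks with positive setup cost. For arbitrary non-negative holding costs, every $T$ and every $0<\varepsilon<1$,*
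$$Z^{\rm fix}_T\le\frac1{1-\varepsilon}\Big(\frac98+\frac34\sqrt{1+\ln(n/\varepsilon)}\Big)Z_T+G.$$
*In particular, $V\le(\frac34+o(1))\sqrt{\ln n}$ as $n\to\infty$.*

**Proof.** Put $\Lambda=1+\ln(n/\varepsilon)$, $\lambda=\frac32\sqrt\Lambda$ and $\gamma=\frac98+\frac34\sqrt\Lambda$.

For each period and each task with positive setup cost in its schedule, assign the period to the most recent lot of that task in the schedule. If a lot receives $m$ periods, discard the earliest $\lfloor\varepsilon m/n\rfloor$ of them. There are at most $nT$ assignments, so at least $(1-\varepsilon)T$ periods are never discarded.

For each remaining period, use its sequence with $\tau_v=1+\lambda a_v$, and let $F_t$ be the resulting value. Its production term is $U_t$. Its holding term is $\frac12h^0+\frac\lambda2(H_t-\frac12h^0)\le\gamma H_t$.

Consider a lot of task $i$ that received $m\ge1$ periods, and put $b_0=\lfloor\varepsilon m/n\rfloor+1$. In the $b$th of these periods its age is at least $b-1$. Its total contribution to the setup terms is therefore at most
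$$\frac98g^i\sum_{b=b_0}^m\frac1{1+\lambda(b-1)}\le\frac98g^i\Big(1+\frac{1+\ln(m/b_0)}\lambda\Big)\le\frac98g^i\Big(1+\frac\Lambda\lambda\Big)=\gamma g^i.$$

The values $F_t$ of the remaining periods thus sum to at most $\gamma Z_T$. Apply Lemma 2 to the smallest. For the last statement, take $\varepsilon=1/\ln n$. ■

### 3.4. Tasks with a single input

A system in which every task has at most one input is a network of alternative routings with yields. Its spread and size can be arbitrarily large, yet its value of flexibility is bounded.

**Theorem 3.** *If only item 0 has external demand, every task has at most one input, and $\eta^i\ge0$ for all tasks, then $Z^{\rm fix}_T\le13Z_T+G$ for every $T$.*

**Proof.** The schedule for period $t$ is a path. List its lots as $\ell_1,\dots,\ell_k$, starting from the purchase, and let $W$ be the multiplier of the purchase node. For the $j$th node, let $K_j$ be its setup cost, and let $E_j$ be its value of $\mu_v\eta^{i(v)}/W$.

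Put $\alpha_j=b_{\ell_j}(t)-\frac12$. Property 1 and Equation (5) give $\alpha_1\ge\dots\ge\alpha_k>0$ and $W\sum_jE_j\alpha_j\le H_t$. For $A\subseteq\{1,\dots,k\}$, define
$$\Psi(A)=\inf\Big\{\sum_{j\in A}\frac{K_j}{z_j}+\sum_{j=1}^kE_jz_j:\ z_1\ge\dots\ge z_k>0\Big\}.$$
This function is non-decreasing, with $\Psi(\emptyset)=0$. It is also submodular: given vectors for $A$ and $B$, use their coordinatewise maximum for $A\cup B$ and their minimum for $A\cap B$.

Put $\psi_j=\Psi(\{1,\dots,j\})$, $\Delta_j=\psi_j-\psi_{j-1}$ and $\psi=\psi_k$. Submodularity yields
$$\sum_{j\in A}\Delta_j\le\Psi(A).\tag{9}$$
The numbers $\psi_j$ and $\Delta_j$ depend only on the lot $\ell_j$, and not on $t$. This is because $\ell_j$ determines $\ell_1,\dots,\ell_j$ and $E_1,\dots,E_j$, while the variables $z_{j+1},\dots,z_k$ may tend to zero.

Apply Lemma 2 with the intervals $1+3z_j/(2\sqrt W)$ and take the infimum over $z$. This gives
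$$(Z^{\rm fix}_T-G)/T\le U_t+\tfrac12h^0+\tfrac34\sqrt W\,\psi.\tag{10}$$
We claim that at least half of the periods satisfy
$$W\psi^2\le512\,H_tS/T.\tag{11}$$

If $S=0$, then $\psi=0$ in every period. Otherwise put $c=T/(16S)$. Call $j$ *fresh* in period $t$ if $\Delta_j>0$ and $\alpha_j\Delta_j<cK_j\psi_j$, and let $Y_t=\sum_{j\text{ fresh}}\Delta_j/\psi_j$.

For $x\ge0$, at most $2x$ positive integers $b$ satisfy $b-\frac12<x$. A given lot $\ell_j$ with $\Delta_j>0$ is therefore fresh in at most $2cK_j\psi_j/\Delta_j$ periods. Thus $\sum_tY_t\le2cS=T/8$, and at least half of the periods have $Y_t\le\frac14$.

Consider such a period, and assume $\psi>0$. Let $A$ consist of the indices that are not fresh and have $\Delta_j>0$ and $\psi_j\ge\psi/2$. The increments with $\psi_j\ge\psi/2$ sum to at least $\psi/2$, and the fresh increments sum to at most $Y_t\psi\le\psi/4$. Hence $\sum_{j\in A}\Delta_j\ge\psi/4$.

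The vector $z_j=4\alpha_j/(c\psi)$ satisfies $K_j/z_j\le\Delta_j/2$ for $j\in A$. Using it in inequality (9), we obtain
$$\frac\psi8\le\frac12\sum_{j\in A}\Delta_j\le\sum_jE_jz_j\le\frac{4H_t}{c\psi W},$$
which proves inequality (11).

Finally, average inequality (10) over the periods that satisfy inequality (11). Over these periods, $U_t$ and $H_t$ have means at most $2U/T$ and $2H/T$. Since $h^0T/2\le H$ and the square root is concave,
$$Z^{\rm fix}_T-G\le2U+H+24\sqrt{HS}\le13(U+H+S).\qquad■$$

### 3.5. Finding the sequence

Without repeated items, a plan meeting these bounds can be found without solving the MLFP. Every plan in Lemma 2 has power-of-two intervals, which may be capped at $2^{\lceil\log_2T\rceil}$ without changing the plan. Its cost is a sum over nodes of terms that depend only on $i(v)$, $\mu_v$, $P_v$ and $P_{v^+}$. Dynamic programming over the states (item, multiplier, parent's interval) therefore finds the cheapest such plan.

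Let $L$ be the number of levels, that is, the largest number of nodes on a root-to-leaf path of a sequence. Suppose that input quantities and output batches lie in $\{1,2,3\}$, as in the experiments of Begnaud *et al.* (2009). Then there are at most $(2L+1)^2$ multipliers, and the dynamic program runs in polynomial time.

## 4. Systems with repeated items

Let $Z^{\rm one}_T\ge Z^{\rm fix}_T$ be the best cost attainable by keeping one task per item. The two costs can differ only if there are repeated items.

**Theorem 4.** *If $\eta^i\ge0$ for all tasks, then Theorems 1 and 2 hold for $Z^{\rm one}_T$ with the coefficient of $Z_T$ multiplied by $\sqrt L$.*

**Proof.** Given $(\pi,\tau)$, it suffices to find $(\pi',\tau')$ with one task per item and $F(\pi',\tau')\le\sqrt L\,F(\pi,\tau)$. For each task $i$ of $\pi$, put
$$\hat\tau^i=1+\frac{\tau^i-1}{\sqrt L}\ge\frac{\tau^i}{\sqrt L},\qquad\hat f^i=f^i+\tfrac12h^{o(i)}(\hat\tau^i-1).$$
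Among sequences built from these tasks, let $\pi'$ minimize $\sum_v\mu_v\hat f^{i(v)}$. By choosing a cheapest task for each item recursively, starting from the purchases, we may take $\pi'$ to have one task per item.

Let $\tau'_v$ be the largest $\hat\tau^i$ on the path from $v$ to the root. The setup term in Equation (6) grows by a factor of at most $\sqrt L$.

Since $\tau'_v-\tau'_{v^+}\le\hat\tau^{i(v)}-1$, the other two terms total at most $\frac12h^0+\sum_{v\in\pi'}\mu_v\hat f^{i(v)}$. By the choice of $\pi'$, this is at most the same expression for $\pi$. In $\pi$, Equation (4) and the monotonicity of $\tau$ give
$$\sum_v\mu_vh^{r(v)}(\hat\tau^{i(v)}-1)\le\frac1{\sqrt L}\sum_v\mu_vh^{r(v)}(\tau_v-1)\le\sqrt L\sum_u\mu_u\eta^{i(u)}(\tau_u-1).$$
Since $h^0=\sum_u\mu_u\eta^{i(u)}$, the result follows. ■

Note that the cost assumption is needed. Let the end item be made at no cost from one unit of A and one of B, and let B be made at no cost from $M$ units of A. Take $h^0=h^A=1$ and $h^B=0$. Item A can be bought at unit cost 1 without a setup, or at unit cost 0 with setup cost $M^2$.

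Using both purchase tasks, the long-run cost is at most $3/2$ per period. Using only the first, it is at least $M$. Using only the second, a lot that supplies the direct requirement of $m$ periods costs at least $M^2+m^2/2\ge mM$, so the cost is again at least $M$ per period.

## 5. Worst-case instances

We generalize Example 1. Given integers $w_1\ge\dots\ge w_n\ge1$, put
$$K=\sum_{u=1}^n\big(u-\tfrac12\big)w_u.$$
The system $I(w)$ has components $j\in\mathbb Z_n$. Each has holding cost 1 and is purchased with setup cost $K$ and no unit cost. The end item has holding cost $\sum_uw_u$ and $n$ cost-free tasks $s\in\mathbb Z_n$. Task $s$ uses $w_u$ units of component $s-u+1$, for $u=1,\dots,n$.

This system has two levels, no repeated items and spread $w_1/w_n$. Its echelon holding costs are 1 for the purchases and 0 for the other tasks.

In period $t$, run task $t\bmod n$ and buy the requirement of component $t\bmod n$ for periods $t,\dots,t+n-1$. In period 1, also buy the initial requirements of the other components. The component used in amount $w_u$ then has age at most $u-1$, so Equation (5) gives
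$$Z_T\le2KT+(n-1)K.\tag{12}$$

**Property 2.** *In a plan for $I(w)$ made of schedules, suppose that $M$ periods each use at least $x$ units of component $j$. Then the setup and echelon holding costs of $j$ total at least $M\sqrt{2Kx}$.*

**Proof.** A lot that serves $m\ge1$ of these periods contributes at least
$$K+x\sum_{b=1}^m\big(b-\tfrac12\big)=K+xm^2/2\ge m\sqrt{2Kx}.\qquad■$$

### 5.1. Tightness of the upper bounds

Write $B_n=\sum_{u=1}^n1/(2u-1)$, so that $\frac12\ln(2n+1)\le B_n\le1+\frac12\ln(2n-1)$.

**Theorem 5.** *Among two-level systems with no repeated items and non-negative echelon holding costs:*

*(a) for every $\kappa\ge1$, the supremum of $V$ over systems of spread at most $\kappa$ is at least $\sqrt{1+\frac14\ln\kappa}$;*

*(b) for every $n$, there is a system with $2n$ tasks, $n$ of them with positive setup cost, for which $V\ge\sqrt{B_n}>\sqrt{\frac12\ln n}$.*

**Proof.** Every sequence of $I(w)$ uses the amounts $w_1,\dots,w_n$ of the components in some order. Property 2 gives $Z^{\rm fix}_T\ge T\sum_u\sqrt{2Kw_u}$. With inequality (12), this yields
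$$V\ge\frac{\sum_u\sqrt{w_u}}{\sqrt{\sum_u(2u-1)w_u}}.\tag{13}$$

For (a), let $\omega(x)=\min\{\kappa,\max\{1,1/(4x^2)\}\}$ and $w_u=\lfloor n\,\omega(u/n)\rfloor$. These integers lie in $[n,\kappa n]$. Direct integration gives
$$\int_0^1\sqrt{\omega(x)}\,dx=\int_0^12x\,\omega(x)\,dx=1+\tfrac14\ln\kappa.$$
As $n\to\infty$, the right side of inequality (13) therefore tends to $\sqrt{1+\frac14\ln\kappa}$.

For (b), let $Q=\prod_u(2u-1)^2$ and $w_u=Q/(2u-1)^2$. The right side of inequality (13) is then exactly $\sqrt{B_n}$. ■

Two modifications of $I(w)$ show that the hypotheses of Section 3 are needed.

First, split each end-item task into a chain of cost-free tasks with at most two inputs and zero echelon holding cost. Inequality (12) and Property 2 are unchanged, so Theorem 3 does not extend to tasks with two inputs.

Second, give each component $j$ holding cost $w_1$. Allow it to be converted, one for one and at no cost, into items $(j,u)$ with holding cost $w_u$. Let task $s$ use one unit of each item $(s-u+1,u)$. The spread is now 1. The holding cost of a schedule is at least its value in $I(w)$, with equality when conversion occurs at purchase. Inequality (13) still holds, so Theorem 1 fails if echelon holding costs may be negative.

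### 5.2. Limited flexibility

In the capacity models of Jordan and Graves (1995), a small amount of flexibility provides most of the benefit. That need not be so here.

**Theorem 6.** *In the system of Theorem 5(b), keep any $k\ge1$ of the $n$ end-item tasks, and let $Z'_T$ be the resulting optimal cost. Then*
$$\liminf_{T\to\infty}\frac{Z'_T}{Z_T}\ge\frac{\ln(n/k)}{2\sqrt{B_n}}.$$
*Staying within a fixed factor $\gamma$ of the optimum therefore requires $k\ge n\exp(-2\gamma\sqrt{B_n})=n^{1-o(1)}$.*

**Proof.** Apply Lemma 1 to the reduced system. Let $p_s$ be the fraction of periods whose schedule uses task $s$. At most $k$ of these fractions are positive. Define
$$M_j=\max_{1\le u\le n}\frac{p_j+\dots+p_{j+u-1}}u\ \ge\ \frac1n.$$
Tasks $j,\dots,j+u-1$ each use at least $w_u\ge Q/(2u)^2$ units of component $j$. Since $2K=QB_n$, Property 2 gives
$$Z'_T\ge\frac T2\sqrt{2KQ}\sum_jM_j=\frac{2KT}{2\sqrt{B_n}}\sum_jM_j.$$
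By inequality (12), it remains to prove $\sum_jM_j\ge\ln(n/k)$. We use a discrete form of the rising sun argument of Riesz (1932).

Fix $\lambda>1/n$ and let $q_j=\max_{u\ge0}\sum_{v=0}^{u-1}(p_{j+v}-\lambda)$. A full turn of the cycle contributes $1-n\lambda<0$, so the maximum is attained at some $u<n$. Hence $q_j>0$ implies $M_j>\lambda$. Also,
$$q_j=\max\{0,\,q_{j+1}+p_j-\lambda\}.$$
The numbers $c_j=q_{j+1}+p_j-q_j$ therefore lie in $[0,\lambda]$. They sum to 1, so at least $1/\lambda$ of them are positive.

Suppose that $c_j>0$ and $q_j=0$. Let $s$ be the first of $j,j+1,\dots$ with $p_s>0$. The recursion shows that $q$ is positive at $j+1,\dots,s$, so different such indices $j$ give different indices $s$. There are thus at most $k$ of them, and
$$|\{j:M_j>\lambda\}|\ge1/\lambda-k.$$
Integrating over $\lambda$, and using $M_j\ge1/n$, we obtain
$$\sum_jM_j\ge1+\int_{1/n}^{1/k}\Big(\frac1\lambda-k\Big)d\lambda\ge\ln(n/k).\qquad■$$

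## 6. Conclusions and future extensions

Flexible production sequences can reduce cost by an unbounded factor even when the data are constant and capacity is unlimited. With non-negative echelon holding costs, the worst-case factor is $\sqrt{1+\frac14\ln\kappa}$ to within 6.1%. The variation in product content that prevents exact echelon accounting is thus also what determines the worst-case value of flexibility. Because this function grows so slowly, one well-chosen sequence is a good policy for moderate spreads.

Several gaps remain. The factor $\sqrt{9/8}$ between our upper and lower bounds arises only from rounding intervals to powers of two, and we have not determined the exact worst case. The constant 13 in Theorem 3 has not been optimized, and we do not know whether Theorem 4 must depend on $L$. Binding capacities and indivisible batches give further reasons to mix sequences and would require a different analysis.
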